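# A Logarithmic Limit on Improved Iterative Scaling for Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Improved iterative scaling replaces the largest feature sum $K$, which governs the step of generalized iterative scaling, by the feature sum $a$ of each individual state. We determine how much of this improvement survives for the quantum relative entropy with non-commuting features. The auxiliary function of Della Pietra, Della Pietra, and Lafferty can remain valid for all positive semidefinite features only if each eigenvalue $a$ of the matrix bounding their sum is replaced by at least $K/(2+2\log(K/a))$. We construct an auxiliary function on positive definite matrices that meets this bound up to an absolute constant. As $a/K\to0$, the infimum of the possible coefficients of $K/\log(K/a)$ is exactly $2$.

**Keywords:** Bregman distance, auxiliary functions, iterative scaling, quantum relative entropy, trace inequalities

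## I. Introduction

Iterative scaling fits a model to linear constraints by bounding the change in loss with a function in which each parameter appears separately. The length of a step depends on how much the features overlap. Generalized iterative scaling (GIS; Darroch & Ratcliff, 1972) measures the overlap by one number $K$, the largest sum of the features at any state. Improved iterative scaling (IIS; Della Pietra, Della Pietra, & Lafferty, 1997) charges each state $i$ only for its own sum $N_i$. Its steps can be longer by a factor as large as $K/N_i$.

Della Pietra, Della Pietra, and Lafferty (2001, Proposition 4.4) extend this refinement to separable Bregman distances. The freedom to vary $N_i$ is what distinguishes their auxiliary function from that of Collins, Schapire, and Singer (2002). They suggest that similar arguments apply without separability, and that their assumption A2, that the conjugate is finite everywhere, may be dispensable.

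In this paper we test these suggestions on Bregman distances between Hermitian matrices. The features are positive semidefinite, their sum is bounded by a matrix $N$ of norm $K$, and the eigenvalues $a$ of $N$ play the part of the $N_i$. We ask for the smallest numbers $\mu(a)$ that can replace them in the auxiliary function. For commuting matrices $\mu(a)=a$ works. For the quantum relative entropy the answer turns out to be of order

$$\Lambda(a)=\frac{K}{1+\log(K/a)}. \tag{1.1}$$

Precisely, we prove the following.

1. Every choice valid for all features has $\mu\ge\Lambda/2$ (Proposition 3.1).
2. An explicit choice with $\mu\le900\Lambda$ gives an auxiliary function at every positive definite model, for any dimension and number of features (Proposition 4.1).
3. The best constant as $a/K\to0$ is $2$, in the sense of an infimum (Propositions 3.1 and 5.1).
4. Under a second moment condition, the worst-case progress of our construction in one step has the optimal order among all auxiliary functions that decouple the parameters (Proposition 6.1).

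Thus the factor $K/a$ gained by IIS shrinks to about $\frac12\log(K/a)$. We also show that, among smooth trace functions satisfying A2, the unmodified choice $\mu(a)=a$ works only for least squares.

The closest earlier work concerns scalar $N$. Ji (2022) carried the auxiliary function method over to matrices and obtained quantum GIS, which is the case $\mu\equiv K$, from an inequality of Carlen and Lieb (2019). Kumar and Meka (2026, Theorem 9) extended the Golden–Thompson inequality to all functions with convex second derivative. In our terms their result treats $N=I$ with mutually orthogonal projections as features. Neither gives any benefit from small eigenvalues of $N$. To obtain such a benefit we use a variational formula for relative entropy due to Kosaki (1986), with triangular test matrices adapted to the spectrum of $N$.

Section II sets up the problem, and Section III proves the lower bounds. Sections IV and V give the two constructions. Section VI treats arbitrary decoupled auxiliary functions.

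## II. Auxiliary Functions for Matrices

### A. Notation and Basic Definitions

We use the inner product $\langle A,B\rangle=\operatorname{tr}AB$ and the semidefinite order $\preceq$ on Hermitian matrices. Let $\phi(p)=\operatorname{tr}f(p)$, where $f$ is a Legendre function of one variable. We assume that $g=f^*$ is $C^2$ with $g''>0$ on the interior $\Omega$ of its domain. Assumption A2 says that $\Omega=\mathbb R$, and it is in force except in Proposition 3.3.

Models $q$ always lie in the interior of the domain of $\phi$. With $\theta=f'(q)$, the Legendre-Bregman conjugate and projection are

$$\ell(q,v)=\sup_p\big(\langle v,p\rangle-D(p,q)\big)=\operatorname{tr}g(\theta+v)-\operatorname{tr}g(\theta),\qquad \mathcal L(q,v)=g'(\theta+v).$$

Fix $N\succ0$. *Features* are matrices $F_j\succeq0$ with $\sum_jF_j\preceq N$, and we write $F\lambda=\sum_j\lambda_jF_j$. The inequalities below extend to signed features by giving their positive and negative parts opposite multipliers. For data $p_0$, the gain from a step $\lambda$ is the concave function

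$$G(\lambda)=D(p_0,q)-D(p_0,\mathcal L(q,F\lambda))=\langle p_0,F\lambda\rangle-\ell(q,F\lambda). \tag{2.1}$$

**Definition 2.1** (after Della Pietra et al., 2001). *An auxiliary function is a function $\mathcal A(q,\lambda)\le G(\lambda)$, continuous in $q$ and zero at $\lambda=0$, for which $\lambda=0$ is a maximum only if $\langle q,F_j\rangle=\langle p_0,F_j\rangle$ for all $j$. It is decoupled if $\mathcal A=\sum_j\mathcal A_j(q,\lambda_j)$ with $\mathcal A_j(q,0)=0$.*

Our main example is the quantum relative entropy

$$D(p,q)=\operatorname{tr}(p\log p-p\log q-p+q),$$

for which $g=\exp$. We write

$$w(\lambda,M)=\frac{e^{\lambda M}-1}{M}.$$

### B. Profiles

A *profile* is a positive function $\mu$ defined on the spectrum of $N$.

**Definition 2.2.** *The profile $\mu$ is admissible for $N$ if, with $M=\mu(N)$,*

$$\ell(q,F\lambda)\le\sum_j\big\langle F_j,\;M^{-1}\big(g(\theta+\lambda_jM)-g(\theta)\big)\big\rangle \tag{2.2}$$

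*for all features, all $\lambda$, and all $q$ commuting with $N$.*

For diagonal matrices and $\mu(a)=a$, this is inequality (4.19) of Della Pietra et al. (2001), from which their auxiliary function is built. For relative entropy its right side is $\sum_j\langle F_j,q\,w(\lambda_j,M)\rangle$.

There are many ways to order the factors in (2.2) for a general $q$, but they all agree when $q$ commutes with $N$. A lower bound on admissible profiles therefore applies to every ordering. Our constructions will hold for all $q$.

### C. A Pair of Features

All of the lower bounds come from

$$N=\begin{pmatrix}a&0\\0&b\end{pmatrix},\qquad F_\pm=\frac12\begin{pmatrix}a&\pm\sqrt{ab}\\ \pm\sqrt{ab}&b\end{pmatrix}. \tag{2.3}$$

These features have rank one and sum to $N$. Write $[x,y]=(g'(x)-g'(y))/(x-y)$.

**Lemma 2.3.** *(i) If $\mu$ is admissible for the matrix $N$ in (2.3), then for all $x\ne y$,*

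$$2ab\,[x,y]\le a\mu(a)g''(x)+b\mu(b)g''(y). \tag{2.4}$$

*(ii) For relative entropy, if $q=\operatorname{diag}(1,\epsilon)$ with $0<\epsilon\le1$, then for every real $\lambda$,*

$$\ell(q,\lambda F_\pm)\ge-\epsilon-\frac ab\log\frac1\epsilon. \tag{2.5}$$

*Proof.* (i) Take $\theta=\operatorname{diag}(x,y)$ and multipliers $(t,-t)$. Up to $O(t^4)$, the eigenvalues of $\theta+t(F_+-F_-)$ are $x+t^2ab/(x-y)$ and $y-t^2ab/(x-y)$. The left side of (2.2) is therefore $t^2ab\,[x,y]+o(t^2)$. Its right side is $t^2/2$ times the right side of (2.4), plus $o(t^2)$.

(ii) The unit vector $u=(\sqrt b,\mp\sqrt a)/\sqrt{a+b}$ satisfies $F_\pm u=0$. Hence

$$\operatorname{tr}e^{\log q+\lambda F_\pm}\ge e^{u^*(\log q)u}=\epsilon^{a/(a+b)}\ge1-\frac ab\log\frac1\epsilon .$$

Now subtract $\operatorname{tr}q=1+\epsilon$. □

## III. Lower Bounds

### A. Relative Entropy

**Proposition 3.1.** *Let $D$ be the quantum relative entropy.*

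*(1) If $\mu$ is admissible for $N$ and $K=\|N\|$, then $\mu(a)\ge\Lambda(a)/2$ at every eigenvalue $a$ of $N$.*

*(2) If $\mu:(0,K]\to(0,\infty)$ is admissible for every $\operatorname{diag}(a,K)$ with $0<a\le K$, then $\liminf_{a\to0}\mu(a)/\Lambda(a)\ge2$.*

*Proof.* (1) Suppose $a<K$. Place (2.3), with $b=K$, on the span of two corresponding eigenvectors. Extend the features by zero and $q=\operatorname{diag}(1,\epsilon)$ by the identity. With multipliers $(\lambda,0)$ and $\lambda\to-\infty$, the right side of (2.2) tends to

$$-\frac{a}{2\mu(a)}-\frac{\epsilon K}{2\mu(K)}.$$

By (2.5), $a/(2\mu(a))\le\epsilon+(a/K)\log(1/\epsilon)$. Taking $\epsilon=a/K$ gives the claim.

For $a=K$, use $q=I$ and the single feature $Kuu^*$, where $u$ is a top unit eigenvector. The same limit gives $\mu(K)\ge K$.

(2) Put $z=\log(K/a)$ and $\epsilon=a/(Kz^2)$. Inequality (2.4) with $b=K$, $x=0$ and $y=\log\epsilon$ becomes

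$$\mu(a)\ge\frac{2K(1-\epsilon)}{z+2\log z}-\frac{\mu(K)}{z^2}.$$

Let $z\to\infty$. □

Part (1) places no restriction on $\mu(K)$. A larger charge at the top of the spectrum cannot compensate for a charge below $\Lambda/2$ elsewhere.

### B. Other Bregman Distances

The failure of the linear profile is not peculiar to entropy.

**Proposition 3.2.** *Assume A2, and suppose that for some $c>0$ the profile $\mu(a)=ca$ is admissible for every $2\times2$ matrix $N\succ0$. Then $f$ is finite on all of $\mathbb R$. If $c=1$, then $f$ is quadratic.*

*Proof.* Taking $a=g''(x)^{-1/2}$ and $b=g''(y)^{-1/2}$ in (2.4) gives

$$[x,y]^2\le c^2g''(x)g''(y). \tag{3.1}$$

Fix $x$ and put $h(y)=g'(y)-g'(x)$ for $y>x$. Then $h'(y)/h(y)^2\ge1/(c^2g''(x)(y-x)^2)$. Integrating from $y$ to $\infty$, which A2 permits, gives $[x,y]\le c^2g''(x)$. The case $y<x$ follows by reflection. By symmetry, also $[x,y]\le c^2g''(y)$.

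The last bound says that $h'/h\ge1/(c^2(y-x))$, so $g'(y)\to\infty$ as $y\to\infty$. Likewise $g'\to-\infty$ at $-\infty$. The range of $g'$, which is the interior of the domain of $f$, is therefore $\mathbb R$.

If $c=1$, then $\partial_y[x,y]=(g''(y)-[x,y])/(y-x)\ge0$ for $y>x$. Thus $[x,y]\ge g''(x)$, equality holds, and $g'$ is affine. □

For $c=1$, (3.1) is the determinant condition for monotonicity on $2\times2$ matrices (Löwner, 1934), and the rigidity of such functions on the whole line is classical. Matrix monotonicity also gives a converse.

**Proposition 3.3.** *Drop A2, and suppose that $g'$ is operator monotone on $\Omega$. If each $\theta+\lambda_jN$ has spectrum in $\Omega$, then*

$$\ell(q,F\lambda)\le\sum_j\int_0^{\lambda_j}\langle F_j,\mathcal L(q,sN)\rangle\,ds. \tag{3.2}$$

*Proof.* Add the feature $N-\sum_jF_j$ with multiplier $0$. Let $t_0=\min_j\lambda_j$ and $X_t=\sum_j\min(\lambda_j,t)F_j$ for $t_0\le t\le\max_j\lambda_j$. Then $t_0N\preceq X_t\preceq tN$, so $\theta+X_t$ has spectrum in $\Omega$. Except at finitely many $t$,

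$$\frac d{dt}\ell(q,X_t)=\sum_{\lambda_j>t}\langle F_j,g'(\theta+X_t)\rangle\le\sum_{\lambda_j>t}\langle F_j,g'(\theta+tN)\rangle .$$

Integrate, and add $\ell(q,X_{t_0})=\sum_j\int_0^{t_0}\langle F_j,\mathcal L(q,sN)\rangle\,ds$. □

When $q$ commutes with $N$, (3.2) is (2.2) with $\mu(a)=a$. It holds for least squares and for $\phi=-\log\det$, where $g'(\theta)=-1/\theta$. So within our class, the original bound extends beyond least squares only if A2 is given up.

## IV. An Auxiliary Function that Meets the Bound

From now on $D$ is the quantum relative entropy and $0\prec N\preceq KI$. Let $E_a$ denote the spectral projections of $N$. Put $r_0=1$ and $r_k=\exp(-2^{k+2})$ for $k\ge1$, and define

$$\mu_\star(a)=100K\,2^{-k}\qquad\text{for } r_{k+1}<a/K\le r_k. \tag{4.1}$$

On this interval $1+\log(K/a)\le9\cdot2^k$, so $\mu_\star\le900\Lambda$.

**Proposition 4.1.** *Let*

$$W_j(\lambda)=\sum_{a,b}w\big(\lambda,\mu_\star(\min(a,b))\big)\,E_aF_jE_b .$$

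*Then for every $q\succ0$ and every $\lambda$,*

$$\operatorname{tr}\exp(\log q+F\lambda)\le\operatorname{tr}q+\sum_j\langle q,W_j(\lambda_j)\rangle. \tag{4.2}$$

*Consequently $\mu_\star$ is admissible, and*

$$\mathcal A_\star(q,\lambda)=\sum_j\big(\lambda_j\langle p_0,F_j\rangle-\langle q,W_j(\lambda_j)\rangle\big)$$

*is a decoupled auxiliary function.*

As in IIS, evaluating $\mathcal A_\star$ requires only expectations under $q$, and maximizing it takes one scalar search per feature. The proof uses two lemmas and some notation for block matrices.

### A. Two Bounds on Relative Entropy

Part (i) of the first lemma is a form of Kosaki's (1986) formula; see also Lesniewski and Ruskai (1999). We include its short proof.

**Lemma 4.2.** *Let $p,q\succ0$.*

*(i) For every compactly supported step function $V$ from $(0,\infty)$ to the complex matrices,*

$$D(p,q)\ge\int_0^\infty\Big(\langle V+V^*,p-q\rangle-\frac{\langle p,VV^*\rangle}{1-e^{-\tau}}-e^\tau\langle q,V^*V\rangle\Big)d\tau .$$

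*(ii) If $Q_i\succeq0$ and $\sum_iQ_i\preceq I$, then for all real $s_i$,*

$$D(p,q)\ge\sum_i\big(s_i\langle p,Q_i\rangle-(e^{s_i}-1)\langle q,Q_i\rangle\big).$$

*Proof.* (i) Let $d(x,y)=x\log(x/y)-x+y$. Taylor's formula and the substitution $s=e^{-\tau}$ give

$$d(x,y)=\int_0^1\frac{(1-s)(x-y)^2}{sx+(1-s)y}\,ds=\int_0^\infty\frac{(x-y)^2}{x/(1-e^{-\tau})+e^\tau y}\,d\tau .$$

Let $(x_i,u_i)$ and $(y_k,v_k)$ be orthonormal eigensystems of $p$ and $q$. Then

$$D(p,q)=\sum_{i,k}|u_i^*v_k|^2d(x_i,y_k),\qquad u_i^*(p-q)v_k=(x_i-y_k)\,u_i^*v_k .$$

Apply $|z|^2/h\ge2\operatorname{Re}\bar\zeta z-h|\zeta|^2$ with $z=u_i^*(p-q)v_k$, $\zeta=u_i^*V(\tau)v_k$, and $h$ the last denominator above. Summing over $i,k$ gives the claim.

(ii) Relative entropy does not increase under a measurement (Lindblad, 1975). Completing the $Q_i$ to a measurement and discarding a nonnegative term gives $D(p,q)\ge\sum_id(\langle p,Q_i\rangle,\langle q,Q_i\rangle)$. Finally, $d(x,y)\ge sx-(e^s-1)y$. □

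### B. Blocks and Kernels

Dividing $N$, $F_j$ and $\mu$ by $K$ and multiplying $\lambda$ by $K$, we may assume $K=1$. In this subsection $1=r_0>r_1>\cdots$ is any sequence tending to zero. Let $P_k$ be the spectral projection of $N$ for $(r_{k+1},r_k]$, and let $\Pi_k=P_0+\dots+P_k$.

A *kernel* is a real symmetric array $C=(C_{kl})_{k,l\ge0}$. It acts on matrices by

$$C\circ F=\sum_{k,l}C_{kl}P_kFP_l .$$

We write $C\succeq0$ if all its finite principal submatrices are positive semidefinite. In that case $C\circ F\succeq0$ whenever $F\succeq0$. Moreover, by Cauchy–Schwarz,

$$C\preceq\operatorname{diag}(c_kC_{kk})\quad\text{if } C\succeq0,\ c_k>0,\ \sum_{k:\,C_{kk}\neq0}1/c_k\le1. \tag{4.3}$$

Let $J$ be the kernel of ones, and let $J_i$ be the indicator of $k,l\le i$, with $J_{-1}=0$. For a sequence $y$, let $y^\vee$ be the kernel $y_{\max(k,l)}$.

Both constructions rest on the following observation. Suppose that kernels $X_j\succeq\lambda_jJ$ and $Y_j$ satisfy

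$$D(p,q)\ge\sum_j\big(\langle p,X_j\circ F_j\rangle-\langle q,Y_j\circ F_j\rangle\big)\quad\text{for all }p\succ0. \tag{4.4}$$

Taking $p=\mathcal L(q,F\lambda)$, where the supremum defining $\ell$ is attained, gives

$$\ell(q,F\lambda)\le\sum_j\langle q,Y_j\circ F_j\rangle. \tag{4.5}$$

The diagonal blocks are controlled by Lemma 4.2(ii) with $Q_{jk}=P_kF_jP_k/r_k$. For any $\alpha>0$ and real $x_{jk}$, it gives

$$\alpha D(p,q)\ge\sum_{j,k}\big(x_{jk}\langle p,P_kF_jP_k\rangle-w(x_{jk},r_k/\alpha)\langle q,P_kF_jP_k\rangle\big). \tag{4.6}$$

The other blocks are collected in rows. The next lemma shows that the two squares of a row obey very different bounds, which matches the asymmetry in Lemma 4.2(i).

**Lemma 4.3.** *Given real sequences $y_j=(y_{jk})_k$, set $B_k=\sum_jy_{jk}F_j$ and $U_k=P_kB_k\Pi_{k-1}$ for $k\ge1$. Then*

$$\sum_{k\ge1}(U_k+U_k^*)=\sum_j(y_j^\vee-\operatorname{diag}y_j)\circ F_j,$$

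$$U_kU_k^*\preceq\sum_jy_{jk}^2P_kF_jP_k,\qquad U_k^*U_k\preceq r_k\sum_jy_{jk}^2\,J_{k-1}\circ F_j .$$

*Proof.* The identity holds block by block. If $P$ is a projection with $PNP\preceq rP$, then for any vectors $\xi_j$,

$$\Big\|P\sum_jF_j\xi_j\Big\|^2\le r\sum_j\xi_j^*F_j\xi_j. \tag{4.7}$$

Indeed, for a unit vector $\zeta$ in the range of $P$, Cauchy–Schwarz gives $|\sum_j\zeta^*F_j\xi_j|^2\le(\zeta^*N\zeta)\sum_j\xi_j^*F_j\xi_j$. Apply (4.7) to $U_k^*\xi$ with $P=\Pi_{k-1}$ and $r=1$, and to $U_k\xi$ with $P=P_k$ and $r=r_k$. □

### C. The Construction

*Proof of Proposition 4.1.* Return to the sequence $r_k$ of (4.1) and put $m_k=2^{-k}$, so that $r_k\le m_k^2\le m_k$. In Lemma 4.2(i) take $V=2^{1-k}U_k$ on $[2^k,2^{k+1})$ for each $k\ge1$. This gives

$$\tfrac12D(p,q)\ge\sum_{k\ge1}\Big(\langle U_k+U_k^*,p-q\rangle-3m_k\langle p,U_kU_k^*\rangle-2m_k^2e^{2^{k+1}}\langle q,U_k^*U_k\rangle\Big).$$

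Apply Lemma 4.3, bound $J_{k-1}$ by $k$ times its diagonal, and add (4.6) with $\alpha=\frac12$. Suppressing the index $j$, we obtain (4.4) with

$$X=y^\vee+\operatorname{diag}(x_k-y_k-3m_ky_k^2),\qquad Y=y^\vee+\operatorname{diag}\big(w(x_k,2r_k)-y_k+\epsilon_k\big),$$

where

$$\epsilon_k=\sum_{i>k}2i\,e^{-2^{i+1}}m_i^2y_i^2 .$$

Note that $\sum_{i\ge1}2i\,e^{-2^{i+1}}<1$.

Let $w_k=w(\lambda,100m_k)$. It remains to choose, for each real $\lambda$, sequences $x$ and $y$ such that $X\succeq\lambda J$ and $Y\preceq w^\vee$.

We have $w_k\to\lambda$ and $w(\lambda,2M)-w(\lambda,M)=\frac12Mw(\lambda,M)^2$. Therefore

$$w^\vee=\lambda J+\sum_{i\ge0}\beta_iJ_i,\qquad \beta_i=w_i-w_{i+1}=25m_iw_{i+1}^2. \tag{4.8}$$

The kernel with a single $1$ in position $(k,k)$ is at most $2J_k+2J_{k-1}$. So for $c_k\ge0$,

$$w^\vee\succeq\lambda J+\operatorname{diag}(c_k)\quad\text{if }\ 2c_k+2c_{k+1}\le\beta_k\ \text{ for all }k. \tag{4.9}$$

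*Case $\lambda\le0$.* Here $|w_k|\le|w_{k+1}|\le2|w_k|$ and $m_k|w_k|\le1/100$. Choose

$$y_k=w_k,\qquad x_k=w_k-3m_kw_k^2 .$$

Since $m_i|w_i|$ is nonincreasing, $\epsilon_k\le m_kw_k^2$. Also $x_k\le0$ and $x_k^2\le2w_k^2$, so

$$w(x_k,2r_k)\le x_k+r_kx_k^2\le w_k-m_kw_k^2 .$$

Hence $Y\preceq w^\vee$. On the other side, $X=w^\vee-\operatorname{diag}(c_k)$ with $c_k=6m_kw_k^2$. As $2c_k+2c_{k+1}\le18m_kw_{k+1}^2\le\beta_k$, (4.9) gives $X\succeq\lambda J$.

*Case $\lambda>0$.* Let $h$ be the least $k\ge0$ with $\lambda m_k\le1$. Choose

$$(y_k,x_k)=\begin{cases}\big(0,\ 4\lambda\min(2^k,\lambda m_k)\big),&k<h,\\ \big(\lambda,\ \lambda+3m_k\lambda^2\big),&k\ge h.\end{cases}$$

Then $y^\vee=\lambda J-\lambda J_{h-1}$, and

$$\sum_{k<h}\frac\lambda{x_k}\le\frac14\sum_{k<h}\Big(2^{-k}+\frac1{\lambda m_k}\Big)\le1 .$$

By (4.3) applied to $J_{h-1}$, we get $X\succeq\lambda J$.

To bound $Y$, write $u=\lambda m_k$ and note that $\epsilon_k\le m_k\lambda^2$. In both ranges of $k$ we have $2r_kx_k\le8u$. For $k<h$,

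$$w(x_k,2r_k)\le x_ke^{2r_kx_k}\le4m_k\lambda^2e^{8u}.$$

For $k\ge h$, using $x_k\le\lambda e^{3u}$,

$$w(x_k,2r_k)\le x_k+r_kx_k^2e^{2r_kx_k}\le\lambda+m_k\lambda^2(3+e^{14u}).$$

Thus $Y\preceq\lambda J+\operatorname{diag}(c_k)$ with $c_k=5m_k\lambda^2e^{14\lambda m_k}$. Since $w(\lambda,M)\ge\lambda e^{\lambda M/2}$,

$$\beta_k\ge25m_k\lambda^2e^{50\lambda m_k}\ge3c_k\ge2c_k+2c_{k+1}.$$

Now (4.9) gives $Y\preceq w^\vee$.

Since $W_j(\lambda)=w^\vee\circ F_j$, inequality (4.2) follows from (4.5). If $q$ commutes with $N$, the terms with $a\ne b$ vanish and (4.2) is (2.2). Finally, $W_j(\lambda)=\lambda F_j+O(\lambda^2)$. The partial derivatives of $\mathcal A_\star$ at zero are therefore $\langle p_0-q,F_j\rangle$, which verifies the last requirement of Definition 2.1. □

The convergence argument of Della Pietra et al. (1997) now applies.

**Corollary 4.4.** *Suppose $p_0,q_0\succ0$ and every $F_j\neq0$. Then $\mathcal A_\star(q,\cdot)$ attains its maximum. If $q^{(0)}=q_0$ and $q^{(t+1)}=\mathcal L(q^{(t)},F\lambda^{(t)})$, where $\lambda^{(t)}$ maximizes $\mathcal A_\star(q^{(t)},\cdot)$, then $q^{(t)}$ converges to the minimizer of $D(p,q_0)$ subject to $\langle p,F_j\rangle=\langle p_0,F_j\rangle$ for all $j$.*

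*Proof.* The quantity $\langle q,W_j(\lambda)\rangle$ is bounded as $\lambda\to-\infty$. By (4.9) it grows superlinearly as $\lambda\to\infty$. Hence the maximum exists.

The iterates stay in a level set of $D(p_0,\cdot)$, which is a compact set of positive definite matrices. The gains are summable, so every limit point $\bar q$ has $\mathcal A_\star(\bar q,\cdot)\le0$ and is feasible. Also $\log\bar q-\log q_0$ lies in the span of the features. It follows that $D(p,q_0)=D(p,\bar q)+D(\bar q,q_0)$ for all feasible $p$, so $\bar q$ is the unique minimizer. □

## V. The Exact Constant

The preceding proof gives each row a separate interval of $\tau$. Letting the intervals overlap recovers the constant in Proposition 3.1(2).

**Proposition 5.1.** *For each $\eta>0$ there are a profile $\mu$ on $(0,K]$ with $\limsup_{a\to0}\mu(a)/\Lambda(a)\le2+\eta$, and real symmetric functions $\kappa_\lambda(a,b)$, with the following properties. First, $\kappa_\lambda(a,a)=w(\lambda,\mu(a))$, and $\kappa_\lambda(a,b)=\lambda+O(\lambda^2)$ as $\lambda\to0$. Second, for all $0\prec N\preceq KI$, all features, and all $q\succ0$,*

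$$\ell(q,F\lambda)\le\sum_j\sum_{a,b}\kappa_{\lambda_j}(a,b)\operatorname{tr}(qE_aF_jE_b).$$

*In particular, $\mu$ is admissible and yields a decoupled auxiliary function.*

*Proof.* Take $K=1$, a number $0<\delta\le1/10$, and a large $H\ge10$. Put $r_0=1$ and $t_0=\delta^2$, and for $k\ge1$ put

$$r_k=e^{-H-k},\qquad \tau_k=(1-\delta)(H+k),\qquad t_k=(1-\delta)^4\tau_k .$$

We choose $H$ so large that

$$e^{-H}\le\delta^2,\qquad \frac2\delta\sum_{i\ge1}e^{-\delta(H+i)}\le\delta^3,\qquad 2^{k+3}(H+k)^7r_k\le\delta^2\quad(k\ge1). \tag{5.1}$$

On $(r_{k+1},r_k]$ let $\mu$ equal $M_k=2(1+5\delta)/t_k$. Then $\mu(a)/\Lambda(a)\to2(1+5\delta)/(1-\delta)^5$, which is less than $2+\eta$ for small $\delta$. With $\nu_k=2r_k/\delta$, we have

$$2^k\nu_kt_k\le2\delta\qquad(k\ge0). \tag{5.2}$$

We will establish (4.4) with $X\succeq\lambda J$ and $Y_{kk}\le w(\lambda,M_k)$. Raising the diagonal of $Y$ to these values then gives $\kappa_\lambda$, constant on pairs of blocks. The expansion at $\lambda=0$ can be read off from the formulas below.

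*The rows.* With $U_k$ as in Lemma 4.3, let $Z(\sigma)=\sum_{k\ge1:\,\tau_k>\sigma}U_k/\tau_k$ for $\sigma\ge0$. In Lemma 4.2(i), take $V=Z(\sigma)/(1-\delta)$ at $\tau=\sigma+\log(1/\delta)$, and $V=0$ for smaller $\tau$. This gives

$$(1-\delta)D(p,q)\ge\int_0^\infty\Big(\langle Z+Z^*,p-q\rangle-\frac{\langle p,ZZ^*\rangle}{(1-\delta)^2}-\frac{2e^\sigma}\delta\langle q,Z^*Z\rangle\Big)d\sigma .$$

Using $\Pi_{k-1}=I-(I-\Pi_{k-1})$, write $Z^*\xi=v-v'$, where

$$v=\sum_jF_j\xi_j,\qquad \xi_j=\sum_{\tau_k>\sigma}\frac{y_{jk}}{\tau_k}P_k\xi,\qquad v'=\sum_{\tau_k>\sigma}\frac{(I-\Pi_{k-1})B_kP_k\xi}{\tau_k}.$$

By (4.7), Cauchy–Schwarz, and $\sum_{k\ge1}r_k\le e^{-H}$,

$$\|v\|^2\le\sum_j\xi_j^*F_j\xi_j,\qquad \|v'\|^2\le e^{-H}\sum_j\sum_{\tau_k>\sigma}\frac{y_{jk}^2}{\tau_k^2}\,\xi^*P_kF_jP_k\xi .$$

Also $\|Z^*\xi\|^2\le\|v\|^2/(1-\delta)+\|v'\|^2/\delta$. The product $Z^*Z$ has no cross terms, since the $U_k$ have orthogonal ranges, so Lemma 4.3 bounds it.

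Integrate in $\sigma$ and add (4.6) with $\alpha=\delta/2$. We obtain (4.4), with $(1-\delta/2)D$ on the left, for the kernels

$$X=y^\vee-C+\operatorname{diag}\Big(x_k-y_k-\frac{\delta y_k^2}{t_k}\Big),\qquad Y=y^\vee+R+\operatorname{diag}\big(w(x_k,\nu_k)-y_k\big). \tag{5.3}$$

Here $C\succeq0$ has row and column $0$ equal to zero, and

$$C_{kl}=(1-\delta)\frac{y_ky_l}{t_{\max(k,l)}}\quad(k,l\ge1),\qquad R=\frac2\delta\sum_{i\ge1}e^{-\delta(H+i)}\frac{y_i^2}{\tau_i^2}J_{i-1}.$$

*Case $\lambda\le0$.* Choose $y_k=\lambda t_k/(t_k+|\lambda|)$ and $x_k=y_k+\delta y_k^2/t_k$, so that $y_k\le x_k\le0$. Put $t'_0=t_0$ and $t'_k=\delta t_k$ for $k\ge1$. Direct substitution gives

$$(X-\lambda J)_{kl}=\frac{y_k}{t_k}\,\frac{y_l}{t_l}\,\big(|\lambda|+t'_{\min(k,l)}\big).$$

This kernel is positive semidefinite, because $t'$ is positive and increasing.

The ratio $|y_k|/t_k$ is nonincreasing, so (5.1) gives $R_{kk}\le\delta y_k^2/t_k$. Together with (5.2) and $w(x_k,\nu_k)\le x_k+\nu_kx_k^2/2$, this yields $Y_{kk}\le y_k+3\delta y_k^2/t_k$. Writing $s=|\lambda|/t_k$,

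$$-\frac{Y_{kk}}{t_k}\ge\frac s{1+s}-\frac{3\delta s^2}{(1+s)^2}\ge\frac s{1+(1+5\delta)s}\ge-\frac{w(\lambda,M_k)}{t_k}.$$

The middle step uses $5\delta/(1+5\delta)\ge3\delta$. The last uses $1-e^{-2z}\le2z/(1+z)$ for $z\ge0$.

*Case $\lambda>0$.* Let $h$ be the least $k\ge1$ with $\lambda\le(H+k)^3$. For $k\ge h$, choose $y_k=\lambda$ and $x_k=\lambda+\delta\lambda^2/t_k$. For $k<h$, choose $y_k=0$ and $x_k=2^{k+1}\lambda$, except that $x_0=\lambda$ when $h=1$. By (4.3), $X\succeq\lambda J-C$. By (5.1), $R_{kk}\le\delta\lambda^2/t_k$ for all $k$.

We remove $C$ using the remaining $\frac\delta2D$. For the features with $\lambda_j>0$, put $Q_j=\delta^{-2}C_j\circ F_j$. Each $C_j$ has diagonal entries at most $(H+k)^6$. So (4.3) and (5.1) give

$$\sum_jQ_j\preceq\delta^{-2}\sum_{k\ge1}2^k(H+k)^6r_kP_k\preceq I .$$

Apply Lemma 4.2(ii) with $s_j=2\delta$ and multiply by $\delta/2$. Since $(e^{2\delta}-1)/(2\delta)\le1+2\delta$, this lets us add $C$ to $X$ and $(1+2\delta)C$ to $Y$ for these features. Now $X\succeq\lambda J$, and we check the new diagonal of $Y$ in three ranges.

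- If $k\ge h$, then $x_k\le2\lambda(H+k)^3$. By (5.1), $\nu_kx_k\le1$ and $\nu_kx_k^2\le\delta\lambda^2/t_k$. Using $w(x_k,\nu_k)\le x_k+\nu_kx_k^2$, we find
$$Y_{kk}\le\lambda+(1+4\delta)\lambda^2/t_k\le\lambda+M_k\lambda^2/2\le w(\lambda,M_k).$$
- If $k=0$ and $h=1$, then
$$Y_{00}\le w(\lambda,\nu_0)+\delta\lambda^2/t_0\le w(\lambda,\nu_0)+(M_0-\nu_0)\lambda^2/2\le w(\lambda,M_0).$$
- If $k<h$ and $h\ge2$, then $z=\lambda/t_k\ge(H+k)^2$, so $2^{k+1}\le e^{z/10}$. By (5.2),
$$Y_{kk}\le\lambda\big(2^{k+1}e^{4\delta z}+\delta z\big)\le\lambda e^z\le w(\lambda,M_k).$$

The proposition now follows from (4.5). □

## VI. Arbitrary Decoupled Auxiliary Functions

One might hope to avoid Proposition 3.1 by abandoning the form (2.2). For a single step, under a second moment condition, this does not help.

**Proposition 6.1.** *Let $K\ge3$, and consider problems with $0\prec N\preceq KI$ and $\langle q,I+N^2\rangle\le4$.*

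*(1) There is an absolute constant $c>0$ such that, whenever $G(\lambda)\ge\gamma$ for some $\|\lambda\|_\infty\le1$ and $0<\gamma\le1$,*

$$\sup\mathcal A_\star(q,\cdot)\ge c\gamma^2\,\frac{\log K}K .$$

*(2) There is such a problem with two $2\times2$ features summing to $N$, with $p_0=\mathcal L(q,-N)$ and $G(-1,-1)>1/4$, in which every maximizer $\lambda^*$ of every decoupled auxiliary function satisfies*

$$G(\lambda^*)\le17\,\frac{\log K}K .$$

*Proof.* (1) Let $M_k=100K2^{-k}$ and $\omega_k=M_ke^{\eta M_k}$ for a step size $\eta>0$, so that $\omega_{k+1}\le\omega_k/2$. For $|s|\le\eta$, identity (4.8) in the original scale gives

$$W_j(s)\preceq sF_j+\frac{\eta^2}4\sum_i\omega_i\,J_i\circ F_j .$$

Apply (4.3) to $J_i$ with $c_k=2^{(i-k)/2}/(1-2^{-1/2})$. Summing over $i$ gives $\sum_i\omega_iJ_i\preceq12\operatorname{diag}(\omega_k)$. By concavity, $\langle p_0-q,F\lambda\rangle\ge G(\lambda)\ge\gamma$. Hence

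$$\mathcal A_\star(q,\eta\lambda)\ge\eta\gamma-3\eta^2\big\langle q,\,N\mu_\star(N)e^{\eta\mu_\star(N)}\big\rangle .$$

Suppose $\eta\le\log K/(1800K)$. For $a\le\sqrt K$ we have $\mu_\star(a)\le1800K/\log K$, and so $\eta\mu_\star(a)\le1$. For $a>\sqrt K$ we have $a\mu_\star(a)e^{\eta\mu_\star(a)}\le100a^2K^{5/9}$. In both ranges,

$$a\mu_\star(a)e^{\eta\mu_\star(a)}\le C_0(1+a^2)K/\log K$$

for an absolute constant $C_0\ge75$. Choosing $\eta=\gamma\log K/(24C_0K)$ proves the claim with $c=1/(48C_0)$.

(2) Use (2.3) with $a=1$ and $b=K$, and let $q=\operatorname{diag}(1,K^{-2})$ and $p_0=\mathcal L(q,-N)$. The moment condition holds, and $G(-1,-1)=D(p_0,q)\ge1-2/e>1/4$. Furthermore,

$$\langle p_0,F_\pm\rangle\ge\frac1{2e},\qquad 0<\langle q-p_0,F_\pm\rangle\le\frac12 .$$

Each $\lambda_j^*$ maximizes its own term $\mathcal A_j$. That term is at most the gain from changing parameter $j$ alone. By (2.5),

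$$0\le\mathcal A_j(q,\lambda_j^*)\le\lambda_j^*\langle p_0,F_j\rangle-\ell(q,\lambda_j^*F_j)\le\lambda_j^*\langle p_0,F_j\rangle+\frac{3\log K}K .$$

Thus $\lambda_j^*\ge-6e\log K/K$. Concavity then gives

$$G(\lambda^*)\le\sum_j\lambda_j^*\langle p_0-q,F_j\rangle\le6e\,\frac{\log K}K\le17\,\frac{\log K}K .\qquad\square$$

For diagonal features summing to $N$ and diagonal $q$, IIS solves every problem with $p_0=\mathcal L(q,-N)$ in one step. In the example above, GIS gains only $O(1/K)$, and the best decoupled auxiliary function improves on this by a factor of order $\log K$.

## VII. Conclusion

For the quantum relative entropy, the state-dependent parameters of improved iterative scaling must grow from $a$ to the order of $K/(1+\log(K/a))$ if the bound is to hold for all features. That order is sufficient, and the best asymptotic coefficient is $2$. The obstruction appears with two $2\times2$ features, while the constructions are independent of dimension. Among smooth trace functions, the original parameters survive under A2 only for least squares, although without A2 they also work for the log-determinant distance.

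The constructions serve to show that the lower bounds are sharp. Their constants are large, and we do not claim a practical advantage over quantum GIS. Convergence was proved only for the first construction, with positive definite $p_0$ and $q_0$. Proposition 6.1 concerns one step, and the least number of iterations attainable by arbitrary decoupled auxiliary functions is not determined here.
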